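\documentclass[runningheads]{llncs}
\usepackage{amsfonts,amsmath,bm,hyperref,tikz}
\newtheorem{observation}{Observation}
\title{A Short Proof of the Cubic Price of Universal Temporal Reachability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Cubic Price of Universal Temporal Reachability}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
In the dynamic network creation game, each of $n$ players buys time-labelled edges at price $\alpha$ and also pays its hop distances to the other players, measured along paths with strictly increasing labels.
Bui-Xuan, Nguyen, Setbel, Tixeuil and Yamauchi showed that for $n\geq4$ and $\alpha\geq\frac18n^2$, some Nash equilibrium has $2n-3$ edges and communication cost at least $\frac1{48}(n-2)^3$.
We give a short self-contained proof under the same assumptions, with the bound $\frac1{48}n^3$.
It uses a tree in which sibling edges share their label, so that a path which climbs one edge cannot continue.
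We also give short proofs of the other two theorems of their paper, on optima and equilibria for small $\alpha$ and on best response cycles.
Our cycle has seven players and works for every $\alpha>2$.
\end{abstract}

\section{Introduction}
When links are rented for single time slots, a message can follow a route only if the slots come in the right order.
Selfish participants keep such a network connected, since each of them needs to reach the others, but they have no reason to keep the routes short if links are expensive.
It is natural to ask how long the routes of a stable network can be.

Fabrikant et al.\ introduced the \emph{network creation game} for static graphs, where a player pays $\alpha$ per edge plus the sum of its distances~\cite{FLMPS03}.
Bil\`o et al.\ moved to temporal graphs, with labels prescribed by a host graph and with reachability as the objective~\cite{BCFGKLS23}, and later added terminals and non-local purchases~\cite{BCFGKLS24}.
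Gawendowicz et al.\ kept the reachability objective and let the players choose the labels~\cite{GKMS26}.
Bui-Xuan et al.\ combined freely chosen labels with hop distances~\cite{BNSTY26}.
Their main lower bound~\cite[Theorem~2]{BNSTY26} states that for every $n\geq4$ there is a temporal graph of social cost at least $\alpha(2n-3)+\frac1{48}(n-2)^3$ which is formed by a Nash equilibrium whenever $\alpha\geq\frac18n^2$.
Their graph $L_n$ is defined separately for small, even and odd $n$.
Its stability is argued through five classes of deviations, sorted by the numbers of added and removed edges, with four players left to inspection.

In this paper, we prove this theorem with another graph, designed so that additions, removals and swaps need not be enumerated.
We keep from $L_n$ its four base vertices, its edges of label $1$ towards a hub, and the idea of a long path protected from shortcuts by pendant leaves.
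We make two changes.
First, all edges from a vertex of the tree to its children get the \emph{same} label.
A subtree can then be served by one purchase only through its root, so a player in the tree who does not buy more edges is left with essentially no choice.
Second, each level of the tree holds eight vertices instead of two.
Then all the distances of a player together exceed $2$ by less than the price of one edge, which rules out every larger strategy at once.
The proof, in Section~\ref{sec:big}, uses no external result.

The counting behind the second point also gives short proofs of the two remaining theorems of~\cite{BNSTY26}.
They are in Sections~\ref{sec:small} and~\ref{sec:cycle}, and the main proof does not depend on them.

\section{The game and a counting observation}
We use the out-reachability game of~\cite{BNSTY26} with strict temporal shortest distance.
It has a set $V$ of $n$ players and an \emph{atomic cost} $\alpha>0$.
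A \emph{strategy} of $v$ is a finite set $\bm s(v)\subseteq V\times\{1,2,\dots\}$, where the \emph{purchase} $(u,t)$ puts label $t$ on the undirected edge $vu$.
The purchases of all players form a temporal graph.
Its labelling is \emph{simple} if each edge has one label.
A \emph{temporal path} is a path whose edges are traversed at strictly increasing labels, and $d(v,w)$ is the least number of edges of a temporal path from $v$ to $w$, or $\infty$ if there is none.
A walk with strictly increasing labels also bounds $d(v,w)$ from above, since its closed subwalks can be cut out.

Player $v$ has \emph{communication cost} $D(v)=\sum_w d(v,w)$ and \emph{individual cost} $\alpha|\bm s(v)|+D(v)$.
Their sums over all players are the communication cost and the \emph{social cost} of the profile.
A \emph{best response} minimizes the individual cost when the other strategies are fixed, and in a \emph{Nash equilibrium} everyone plays a best response.
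The prices of anarchy $PoA(\alpha,n)$ and of stability $PoS(\alpha,n)$ are the largest and the smallest social cost of a Nash equilibrium, divided by the optimal social cost.

Let the \emph{excess} of $v$ be $X(v)=\sum_w\max\{0,d(v,w)-2\}$, and let $\deg(v)$ be the number of other players adjacent to $v$.
Then
\begin{equation}\label{eq:excess}
D(v)=2(n-1)-\deg(v)+X(v).
\end{equation}
This is a one-player form of the usual bound on the social cost from~\cite{FLMPS03}.

\begin{observation}\label{obs:excess}
Suppose that the purchases of $v$ lead to distinct other players, none of whom buys an edge to $v$, and that $\alpha\geq1+X(v)$.
Then no strategy with more purchases is better for $v$.
If moreover $X(v)=0$, neither is any strategy with equally many purchases.
\end{observation}
\begin{proof}
With any $|\bm s(v)|+q$ purchases, $v$ has at most $\deg(v)+q$ neighbours.
By~\eqref{eq:excess} it saves at most $q+X(v)$ in communication, and it pays $q\alpha$ more.
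We have $q+X(v)\leq q\alpha$ if $q\geq1$, and also if $q=X(v)=0$.
\qed
\end{proof}

\section{Cubic communication cost for large $\alpha$}
\label{sec:big}
\begin{theorem}\label{thm:main}
For every $n\geq4$, there is a strategy profile with $2n-3$ purchases, all on distinct edges, whose communication cost is finite and at least $\frac1{48}n^3$.
Its social cost is thus at least $\alpha(2n-3)+\frac1{48}n^3$.
It is a Nash equilibrium for every $\alpha\geq\frac18n^2$.
\end{theorem}
\begin{proof}
Let $m=n-4$.
Let $T$ be the tree on $\{0,1,\dots,m\}$ with root $r=m$ in which the parent of $i<m$ is $\min\{m,\,8\lfloor i/8\rfloor+8\}$.
Its height is $H=\lceil m/8\rceil$, and each vertex other than $r$ has zero or eight children.
Add three players $h,a,b$, and let the purchases be as follows (Figure~\ref{fig:main}):
\begin{itemize}
\item $h$ buys $(a,2)$ and $(r,2)$, $r$ buys $(a,1)$ and $(b,3)$, and $b$ buys $(a,1)$;
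\item each vertex of depth $k$ in $T$ buys an edge of label $k+4$ to each of its children;
\item each vertex $i<m$ buys $(h,1)$.
\end{itemize}
These are $5+2m=2n-3$ distinct edges.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,
  v/.style={circle,draw,minimum size=6mm,inner sep=0pt},
  g/.style={rectangle,draw,rounded corners,inner sep=4pt}]
\node[v] (h) at (0,0) {$h$};
\node[v] (r) at (2,0) {$r$};
\node[v] (a) at (0,-1.5) {$a$};
\node[v] (b) at (2,-1.5) {$b$};
\node[v] (p) at (4.4,0) {$16$};
\node[v] (q) at (6.8,0) {$8$};
\node[g] (A) at (4.4,-1.5) {$17,\dots,23$};
\node[g] (B) at (6.8,-1.5) {$9,\dots,15$};
\node[g] (C) at (9.2,-1.5) {$0,\dots,7$};
\draw[->,thick] (h) -- node[left] {2} (a);
\draw[->,thick] (h) -- node[above] {2} (r);
\draw[->,thick] (r) -- node[right] {3} (b);
\draw[->,dashed] (r) -- node[above] {1} (a);
\draw[->,dashed] (b) -- node[below] {1} (a);
\draw[->,thick] (r) -- node[above] {4} (p);
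\draw[->,thick] (r) -- node[above] {4} (A);
\draw[->,thick] (p) -- node[above] {5} (q);
\draw[->,thick] (p) -- node[above] {5} (B);
\draw[->,thick] (q) -- node[above] {6} (C);
\end{tikzpicture}
\caption{The profile for $n=28$, where $r=24$. Arrows leave the buyer, boxes stand for sets of leaves, and solid edges form the tree $S$. The purchases $(h,1)$ of players $0,\dots,23$ are not drawn.}
\label{fig:main}
\end{figure}

The edges of label at least $2$ form a spanning tree $S=T+\{ha,hr,rb\}$.
We root it at $h$, so that every descending path of $S$ is temporal.
A temporal path can use label $1$ only on its first edge, and it never returns to its origin.
Hence, \emph{whatever strategy $v$ switches to, a temporal path from $v$ consists of one edge followed by a temporal path of $S-v$.}

Say that $u$ \emph{covers} $w$ if the path of $S$ from $u$ to $w$ is temporal (in particular if $u=w$).
We use two facts.
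\begin{itemize}
\item[(A)] Only $a$ and $h$ cover $a$, and only $b$, $r$ and $h$ cover $b$.
Indeed, the edges of $S$ with label at most $3$ form the path $a,h,r,b$, labelled $2,2,3$.
\item[(B)] No edge of $S$ can be taken after climbing from a vertex of $T$ to its parent in $S$, because none at this parent has a larger label.
So a vertex $i<m$ covers only its subtree and its parent.
\end{itemize}

\smallskip\noindent\textit{Communication cost.}
Let $0\leq j<i\leq m$.
A temporal path from $i$ to $j$ either stays in $T$, or starts with an edge of label $1$ to $h$ or $a$ and ends with the path of $T$ from $m$ to $j$.
The ends of an edge of $T$ differ by at most $8$, so in both cases $d(i,j)\geq(i-j)/8$.
At least $\binom n2$ other ordered pairs contribute $1$ or more.
The communication cost is therefore at least
\[
\frac18\binom{m+2}3+\binom n2=\frac{n^3+15n^2+2n-24}{48}\geq\frac{n^3}{48}.
\]

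\smallskip\noindent\textit{Strategies with more purchases.}
From now on let $\alpha\geq\frac18n^2$.
Every player reaches each of $h,a,r$ within two edges, using labels at most $3$.
It thus reaches all of $T$ within $H+2$ edges.
The players $h,a,b,r$ reach $b$ within two edges, and a player $i<m$ does so within $3\leq H+2$.
So every $v$ has four vertices, itself included, at distance at most $2$, and the other $m$ at distance at most $H+2$.
This gives
\[
1+X(v)\leq1+mH\leq1+\frac{(n-4)(n+3)}8<\frac{n^2}8\leq\alpha,
\]
and by Observation~\ref{obs:excess} nobody gains with more purchases.

\smallskip\noindent\textit{Other strategies.}
Let $v$ switch to a strategy with at most $|\bm s(v)|$ purchases with which it still reaches everyone.
Player $a$ buys nothing and so has no such alternative.
\begin{itemize}
\item \textit{A player $v$ of $T$:}
The only edge at $v$ bought by someone else leads to its parent in $S$, and by~(B) no further.
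Each component of $S-v$ contains a vertex other than this parent, so $v$ must buy an edge into each component.
It currently buys exactly one into each, hence so does the new strategy.
Let $u$ be the new endpoint in a component.
It must cover the whole component, except possibly the parent of $v$.

If the component is the subtree of a child $c$ of $v$ in $T$, then $u=c$: otherwise $c$ has eight children, and by~(B) $u$ covers at most one of them.
If $v\neq r$, the only other component contains $a$ and $b$, so $u=h$ by~(A).
In both cases $u$ is the current endpoint.
All paths of the component starting at $u$ are descending and can already follow the current edge $vu$, so no distance decreases.
If $v=r$, the other components are $\{h,a\}$ and $\{b\}$, which are already at distance $1$.

\item \textit{Player $h$:}
The edges that others buy to $h$ lead to vertices $i<m$.
By~(A) these cover neither $a$ nor $b$, and no vertex besides $h$ covers both.
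So $h$ still makes two purchases.
As $X(h)=0$, it gains nothing by Observation~\ref{obs:excess}.

\item \textit{Player $b$:}
To reach $a$, it must by~(A) spend its one purchase on $a$ or $h$.
Its distances to these two vertices then sum to at least $3$.
Its paths to a vertex of depth $k$ in $T$ pass through $r$ and have at least $k+1$ edges.
The current strategy attains all these bounds.
\end{itemize}
No player can lower its cost, so the profile is a Nash equilibrium.
\qed
\end{proof}

\section{Optima, and equilibria for small $\alpha$}
\label{sec:small}
We now reprove~\cite[Theorem~1]{BNSTY26}.
The profile and the comparison of social costs are those of~\cite{BNSTY26}.
What changes is the stability proof, where Observation~\ref{obs:excess} leaves only strategies with fewer purchases.
As in~\cite{BNSTY26}, we use the gossip theorem~\cite{BS72}: if $n\geq4$ persons each know a secret and exchange all they know in successive two-person calls, at least $2n-4$ calls are needed before everyone knows every secret.
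Sorting the purchases by label, with ties broken arbitrarily, shows that a profile of finite social cost has at least $2n-4$ purchases.

Let $k=n-2$.
The profile $B_n$ forms the biclique $K_{2,k}$ with sides $\{x,y\}$ and $\{z_1,\dots,z_k\}$, where $xz_i$ has label $i$ and $yz_i$ has label $k+1-i$.
Player $x$ buys $xz_k$, player $y$ buys $yz_1$, and each other edge is bought by its endpoint $z_i$.
All distances are at most $2$, through the paths $xz_1y$ and $yz_kx$, and $z_ixz_j$ and $z_jyz_i$ for $i<j$.
A \emph{clique profile} buys each edge of $K_n$ once, with any labels, and nothing else.

\begin{theorem}
Let $n\geq4$.
Clique profiles are optimal for $\alpha\leq2$, and $B_n$ is optimal for $\alpha\geq2$.
Moreover:
\begin{itemize}
\item if $\alpha<1$, the Nash equilibria are the clique profiles, so $PoS(\alpha,n)=PoA(\alpha,n)=1$;
\item if $1\leq\alpha<2$, then $B_n$ is a worst Nash equilibrium, $PoS(\alpha,n)=1$, and $PoA(\alpha,n)$ is less than $\frac4{\alpha+2}\leq\frac43$ and tends to $\frac4{\alpha+2}$ as $n\to\infty$;
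\item if $2\leq\alpha\leq4$ and $n>6$, then $B_n$ is a Nash equilibrium, so $PoS(\alpha,n)=1$.
\end{itemize}
\end{theorem}
\begin{proof}
By~\eqref{eq:excess}, a profile with $M$ purchases and $e\leq M$ adjacent pairs has social cost $\alpha M+2n(n-1)-2e+\sum_vX(v)$.
This is at least $2n(n-1)+(\alpha-2)e$ and at least $2n(n-1)+(\alpha-2)M$.
The optima follow from $e\leq\binom n2$ and $M\geq2n-4$.

In a Nash equilibrium all distances are finite, since a player may buy edges to everyone.
They are then at most $\alpha+1$, since a player may add a direct edge.
Also $M=e$, since the buyer of a loop, or of a latest copy of a repeated edge, could drop it.
For $\alpha<1$ only clique profiles remain, and they are stable because each lost neighbour costs at least $1>\alpha$.
For $1\leq\alpha<2$ all excesses vanish, so the social cost is $2n(n-1)+(\alpha-2)M$, which is at most that of $B_n$.
A clique profile with all labels $1$ is always stable, since a deviating player reaches only its neighbours.
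Provided that $B_n$ is stable, the claims on $PoA$ follow on dividing its cost $2n(n-1)-(2-\alpha)(2n-4)$ by $(\alpha+2)\binom n2$.

By Observation~\ref{obs:excess}, for $\alpha\geq1$ a player of $B_n$ can only gain with fewer purchases.
Without its purchase, $x$ cannot reach $z_k$, whose other edge has label $1$.
Without its purchase, $z_1$ reaches only $y$.
The players $y$ and $z_k$ are symmetric.
Any other $z_i$ must keep one purchase, and then by~\eqref{eq:excess} its communication cost grows by $1$ plus its new excess.
If it buys an edge to $x$, then $y$ is at distance at least $3$, and $z_1$, which must be entered from $y$, is at distance at least $4$.
An edge to $y$ is symmetric.
If it buys an edge to some $z_j$, then $n-4$ vertices are at distance at least $3$.
So it saves $\alpha$ and loses at least $\min\{4,n-3\}$.
Such a player exists only for $n\geq5$, so this loss is at least $2$, and it is at least $4$ for $n>6$.
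\qed
\end{proof}

\section{A best response cycle on seven players}
\label{sec:cycle}
The cycle of~\cite[Theorem~3]{BNSTY26}, which builds on~\cite{BCFGKLS23}, has nine players and assumes $\alpha\geq3$.
We reuse its mechanism, in which three players take turns buying an edge to a common target.

\begin{theorem}
For $n=7$ and every $\alpha>2$, some sequence of six strictly improving best responses returns to its initial profile.
\end{theorem}
\begin{proof}
The players are $u$, and $v_i,w_i$ for $i\in\mathbb Z_3$.
Player $u$ buys nothing.
Player $w_i$ buys $(v_i,1)$, $(v_{i+1},2)$, and $(v_j,3)$ for all three $j$.
Only the $v_i$ move, and each plays either $\emptyset$ or $\{(u,3)\}$.

In either case, $v_i$ is at distance $1$ from every $w_j$ and has distance $2$ to the other $v_j$.
With $\{(u,3)\}$ its excess is $0$, so by Observation~\ref{obs:excess} this is a best nonempty strategy.
It then pays $\alpha+1>3$ to reach $u$.
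With $\emptyset$, it reaches only $w_i$, $w_{i-1}$ and $v_{i+1}$ before time $3$, so $d(v_i,u)$ is $3$ if $v_{i+1}$ buys $(u,3)$ and is infinite otherwise.
Hence, when $v_i$ plays the same strategy as $v_{i+1}$, switching to the other one is a strictly improving best response.
The set of indices of the buyers can therefore evolve as
\[
\{0,1\}\to\{1\}\to\{1,2\}\to\{2\}\to\{2,0\}\to\{0\}\to\{0,1\},
\]
which closes the cycle.
\qed
\end{proof}

\section{Conclusion and perspectives}
For $n\geq4$ and $\alpha\geq\frac18n^2$, equilibria with $2n-3$ edges and cubic communication cost follow from two properties of a tree.
Branching, with equal labels on sibling edges, forces the endpoints of the purchases, and a height of about $n/8$ makes further purchases too expensive.
We chose eight children per vertex to recover the constants $\frac18$ and $\frac1{48}$ of~\cite{BNSTY26}, and did not try to optimize them.
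We leave open the exact trade-off between $\alpha$ and the largest communication cost of an equilibrium.
Our arguments count hops, and do not address the foremost and fastest distances.

\end{document}
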